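\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assA}{Assumption A($q$)}
\newtheorem*{assB}{Assumption B}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pp}{\mathfrak{p}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Patterns induced by convex regularizers in growing dimension: sharp thresholds for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
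\maketitle

\begin{abstract}
Hejn\'y, Wallin, Bogdan and Kos proved that, for a fixed number $p$ of regressors, the patterns selected by Lasso, Fused Lasso, SLOPE and related estimators converge in law to those of a Gaussian limit problem. We determine how fast $p$ may grow with the sample size $n$. For every convex penalty, we bound the total variation distance between the estimator and its Gaussian counterpart, assuming only moment conditions on the data and a mild continuity condition on the noise. The bound does not involve the number of patterns. With six moments and the usual tunings it vanishes when $p=o(n^{2/3})$. This is sharp, already for the probability of pattern recovery under a Gaussian design. With $q\in(2,6)$ moments the critical exponent is $1-2/q$, and for $q\le4$ individual pattern probabilities require no continuity of the noise.

For the Lasso with an $s$-sparse signal and sub-Gaussian data, we also allow $p\gg n$. The sharp condition is then $s^{3/2}\log p=o(n)$, and neither irrepresentability nor a minimal signal strength is needed.
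\end{abstract}

\section{Introduction}

Let $y=X\beta^0+\varepsilon$ be a linear model with $n$ observations and $p$ regressors. The rows $X_1,\dots,X_n$ of $X$ are i.i.d.\ and centered, with positive definite covariance $C$. The errors are i.i.d., centered, independent of $X$, and have variance $\sigma^2>0$. For a convex function $f:\R^p\to\R$ we study
\begin{equation}\label{est}
\hat\beta_n=\argmin_{\beta\in\R^p}\ \tfrac12\|y-X\beta\|^2+\sqrt n f(\beta),\qquad \hat u_n=\sqrt n(\hat\beta_n-\beta^0).
\end{equation}
Where there is no unique minimizer, $\hat\beta_n$ may be defined in any measurable way. Lasso, Fused Lasso, SLOPE and Elastic Net correspond to penalties
\begin{equation}\label{pen}
f(\beta)=\max_{i\in\mathcal S}v_i^T\beta+g(\beta),
\end{equation}
with $\mathcal S$ finite and $g$ convex and differentiable. The zeros, signs and clusters they select are encoded in the \emph{pattern} $I(\beta)=\argmax_{i\in\mathcal S}v_i^T\beta$. We write $\mathfrak P$ for the set of patterns.

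When $p$ is fixed, the argument of Knight and Fu \cite{KF} shows that $\hat u_n$ converges weakly to
\begin{equation}\label{lim}
\hat u=\argmin_u\ \tfrac12u^TCu-u^TW+f'(\beta^0;u),\qquad W\sim\N(0,\sigma^2C),
\end{equation}
where $f'$ is the directional derivative. Since $I$ is discontinuous, this says little about patterns. The main theorem of Hejn\'y, Wallin, Bogdan and Kos \cite[Theorem 3.3]{HWBK} states that, for penalties \eqref{pen},
\begin{equation}\label{old}
\PP[\hat u_n\in\mathcal K]\to\PP[\hat u\in\mathcal K],\qquad \PP[I(\hat u_n)=\pp]\to\PP[I(\hat u)=\pp]
\end{equation}
for each convex set $\mathcal K$ and each $\pp\in\mathfrak P$. Pattern convergence has since been extended to general losses \cite{HWB} and to graphical SLOPE \cite{Graph}, still with $p$ fixed. An extension to high dimensions is proposed as future work in \cite{HWBK}.

Such an extension meets two obstacles. First, the proof of \eqref{old} for convex sets adds up one error for each pattern, and the Lasso alone has $3^p$ patterns. Second, one cannot pass $p\asymp\sqrt n$ by conditioning on the design. Even for least squares with Gaussian data, the conditional law $\N(0,\sigma^2n(X^TX)^{-1})$ of $\hat u_n$ is then far from the law of $\hat u$. The fluctuations of the design must be averaged out, although the estimator is not a smooth function of the design.

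We compare $\hat\beta_n$ with its \emph{Gaussian counterpart} $\beta_n^*=\beta^0+u_n^*/\sqrt n$, where
\begin{equation}\label{star}
u_n^*=\argmin_u\ \tfrac12u^TCu-u^TW+h_n(u),\qquad h_n(u)=\sqrt n\big(f(\beta^0+u/\sqrt n)-f(\beta^0)\big).
\end{equation}
Our main result, Theorem \ref{main}, bounds the total variation distance between the two for every convex $f$. With six moments and the usual tunings, it reads
\[
\TV(\hat\beta_n,\beta_n^*):=\sup_{\mathcal B\text{ Borel}}\big|\PP[\hat\beta_n\in\mathcal B]-\PP[\beta^*_n\in\mathcal B]\big|\le K\sqrt{p^{3/2}/n},
\]
and the square root can be dropped if the noise or the design is symmetric. Corollary \ref{patterns} turns this into a version of \eqref{old} for $p=o(n^{2/3})$ that is uniform over all Borel sets and summed over all patterns. Theorem \ref{discrete} treats discrete noise, and Theorem \ref{sparse} treats the sparse Lasso with $p\gg n$. Proposition \ref{sharp} shows that the growth conditions are sharp. The price, compared with \cite{HWBK}, is a moment of some order above two, more regularity of $g$ in the statements about patterns, and, for total variation, a continuity condition on the noise.

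The exponent $2/3$ is known from unpenalized M-estimation \cite{Portnoy,Mammen} and from the debiasing of a Lasso contrast \cite{BZdof}. For penalized estimators, the closest comparisons with \eqref{star} known to us are those of Javanmard and Montanari \cite{JM} and of Bellec and Kuchibhotla \cite{BK}. They replace $X^TX/n$ by $C$ and bound the resulting error in Euclidean norm, which does not control patterns. In the proportional regime, \cite{MM,CMW} compare the Lasso under a Gaussian design with a recalibrated Gaussian model. These comparisons concern Lipschitz test functions and summaries such as the model size, rather than the law of the pattern.

Several of our tools are borrowed. Computing the law of a penalized estimator by inverting its optimality condition is the idea of estimator augmentation \cite{Zhou}; see also \cite{ES}. Our treatment of the noise combines the splitting used for central limit theorems in total variation \cite{BC} with a cumulant-type expansion as in \cite{Barbour}. The new step is Lemma \ref{one}. It shows that the second-order effect of one observation is the Gaussian divergence of a polynomial in the proximal map, whatever the penalty. This produces the cancellation that carries Lindeberg's replacement method beyond $\sqrt n$. Proofs of the auxiliary lemmas and of the lower bounds are in the Appendix.

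\section{Approximate distribution for the standard loss}

\begin{assA}
We have $2<q\le6$, $\E|\varepsilon_1|^q<\infty$, and $\E|\theta^TX_1|^q\le L^q(\theta^TC\theta)^{q/2}$ for all $\theta\in\R^p$.
\end{assA}
\begin{assB}
The law of $\varepsilon_1$ dominates a positive multiple of Lebesgue measure on some interval.
\end{assB}

The regressors may be discrete and dependent. Assumption B allows atoms, but it cannot simply be omitted: for $f=0$ and Rademacher data, $\TV(\hat\beta_n,\beta_n^*)\to1$.

The dimension, the law of $X_1$, the signal and the penalty may all depend on $n$. The letters $K$ and $c$ denote positive constants, which may change from line to line and depend only on $q$, $L$ and the law of $\varepsilon_1/\sigma$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The penalty enters our bounds only through the number $b$ in
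\[
b^2=\min_{v\in\partial f(\beta^0)}\frac{v^TC^{-1}v}{\sigma^2},\qquad d=p+b^2,\qquad \eta=\frac{d}{n^{1-2/q}}.
\]
For $q\ge3$ we also put $\kappa=|\E(\varepsilon_1/\sigma)^3|\,\|\E(C^{-1/2}X_1)^{\otimes3}\|_F$.

\begin{theorem}\label{main}
Under Assumptions A($q$) and B, every convex penalty $f$ satisfies
\[
\TV(\hat\beta_n,\beta_n^*)\le K\eta^{3/4}.
\]
If $q=6$, then $\kappa\le Kp^{3/4}$ and
\begin{equation}\label{six}
\TV(\hat\beta_n,\beta_n^*)\le K\Big(\frac{\sqrt p\,(p+b^2)}{n}+\frac{\kappa}{\sqrt n}\Big).
\end{equation}
\end{theorem}

For the proof, replace $X$, $y$, $\beta$, $f$ by $XC^{-1/2}$, $y/\sigma$, $C^{1/2}\beta/\sigma$, $\sigma^{-2}f(\sigma C^{-1/2}\cdot)$. This preserves $b$ and reduces matters to $C=\Id$, $\sigma=1$. We may also assume that $p/n$ is below a small constant, since otherwise the bounds are trivial. With
\[
C_n=X^TX/n,\qquad W_n=X^T\varepsilon/\sqrt n,
\]
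the error $\hat u_n$ minimizes $\frac12u^TC_nu-u^TW_n+h_n(u)$. We first replace $C_n$ by $\Id$ for Gaussian noise, and then reduce general noise to Gaussian noise. Both steps use the following form of the small-ball bound of Koltchinskii and Mendelson \cite{KM}.

\begin{lemma}\label{eig}
Under A($q$) with $C=\Id$, there is $c>0$ such that, for $m\ge p/c$, we have $\sum_{i\le m}X_iX_i^T\succeq cm\Id$ with probability at least $1-e^{-cm}$.
\end{lemma}

\subsection{Replacing the Gram matrix}

Fix a convex function $h$ with a subgradient $v\in\partial h(0)$ of norm at most $b$, and let $Z\sim\N(0,\Id)$. For $A\succ0$ put
\[
T_A(w)=\argmin_u\ \tfrac12u^TAu-u^Tw+h(u),\qquad \mu_A=\text{law of }T_A(A^{1/2}Z).
\]
The proximal map $T=T_{\Id}$ is $1$-Lipschitz and is the gradient of a convex function. Its Jacobian $J$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq\Id$. Since $T(v)=0$,
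\begin{equation}\label{size}
\|T(w)\|\le\|w-v\|\le\|w\|+b,\qquad \E\|T(Z)\|^2\le d.
\end{equation}
We regard $u=T(w)$, $z=w-u$ and $J$ as functions of $w$, and write $\|\phi\|_{L^1}=\E|\phi(Z)|$.

The Gaussian divergence of a vector field $F$ is $\delta(F)=w^TF-\tr DF$. If $F$ is locally Lipschitz and $F,DF$ grow polynomially, Stein's formula and its second-order version \cite{BZstein} give
\begin{equation}\label{stein}
\E\,\delta(F)(Z)=0,\qquad \E\,\delta(F)(Z)^2\le\E\|F(Z)\|^2+\E\|DF(Z)\|_F^2.
\end{equation}

\begin{lemma}\label{density}
For $B\succeq0$ and bounded measurable $\phi$, we have $\int\phi\,d\mu_{\Id+B}=\E[\phi(T(Z))\Lambda_B(Z)]$, where
\[
\Lambda_B=\frac{\det(\Id+BJ)}{\sqrt{\det(\Id+B)}}\exp\Big(-\tfrac12u^TBu+\tfrac12z^TB(\Id+B)^{-1}z\Big).
\]
\end{lemma}
\begin{proof}
The vector $T_A(w)$ is characterized by $w-AT_A(w)\in\partial h(T_A(w))$. Hence the Lipschitz map $H(w)=w+BT(w)$ satisfies $T_{\Id+B}\circ H=T$ and has the inverse $w'\mapsto w'-BT_{\Id+B}(w')$. Its Jacobian determinant is $\det(\Id+BJ)>0$. Substitute $w'=H(w)=(\Id+B)u+z$ in the Gaussian integral defining $\mu_{\Id+B}$, and use
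\[
H(w)^T(\Id+B)^{-1}H(w)-\|w\|^2=u^TBu-z^TB(\Id+B)^{-1}z.\qedhere
\]
\end{proof}

\begin{lemma}\label{one}
Let $2<q\le6$, let the random vector $Y$ satisfy $\E|\theta^TY|^q\le\ell^q\|\theta\|^q$ for all $\theta$, and put $\Sigma=\E YY^T$. Then
\[
\TV\big(\E\mu_{\Id+YY^T},\,\mu_{\Id+\Sigma}\big)\le K\Big(\ell^4\sqrt p\,d+\big(\ell^2\sqrt{pd}\big)^{q/2}\Big).
\]
\end{lemma}
\begin{proof}
We have $\|\Sigma\|\le\ell^2$ and, by Minkowski's inequality, $\E\|Y\|^q\le(\ell\sqrt p)^q$. By Lemma \ref{density} it suffices to bound $\|\E_Y\Lambda_{YY^T}-\Lambda_\Sigma\|_{L^1}$. The first-order term of $\Lambda_B$ is
\[
\Lambda'_B=\tr(BJ)-\tfrac12\tr B-\tfrac12u^TBu+\tfrac12z^TBz=\delta\big(B(w/2-u)\big).
\]
It has Gaussian mean zero. It is linear in $B$, so $\E_Y\Lambda'_{YY^T}=\Lambda'_\Sigma$.

\emph{Step 1: the deterministic perturbation.} Put $R=\log\Lambda_\Sigma-\Lambda'_\Sigma$. The eigenvalues of $\Sigma$ and $\Sigma J$ lie in $[0,\ell^2]$, so $|R|\le\ell^4(p+\|z\|^2)$. The function $\Lambda_\Sigma-1-\log\Lambda_\Sigma$ is non-negative, and its mean is $-\E R(Z)$ because $\Lambda_\Sigma$ has mean one. By \eqref{size},
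\begin{equation}\label{det}
\|\Lambda_\Sigma-1-\Lambda'_\Sigma\|_{L^1}\le2\|R\|_{L^1}\le K\ell^4d.
\end{equation}

\emph{Step 2: a rank-one perturbation.} Fix $x\ne0$ and put $r=\|x\|^2$, $a=x^TJx$, $s=x^Tw$, $t=x^Tu$. Then
\[
\Lambda_{xx^T}=(1+a)e^{\Psi},\qquad \Psi=-\tfrac12\log(1+r)+\frac{s^2-2st-rt^2}{2(1+r)}.
\]
Let
\[
\psi_1=\tfrac12(s^2-r)-st,\qquad\psi_2=\tfrac14r^2-\tfrac12r(s-t)^2,\qquad \Lambda''_x=a\psi_1+\tfrac12\psi_1^2+\psi_2,
\]
and note that $\Lambda'_{xx^T}=a+\psi_1$. With $\bar u=\E T(Z)$, define
\[
\rho=\rho(x)=\|x\|\big(\|x\|+|x^T\bar u|\big),\qquad \xi=1+\frac{|s|+|t-x^T\bar u|}{\|x\|}.
\]
As $T$ is $1$-Lipschitz, Gaussian concentration gives $\PP[\xi(Z)>1+2\tau]\le4e^{-\tau^2/2}$. Moreover,
\[
0\le a\le r\le\rho,\qquad \max(s^2,|st|)\le\rho\xi^2,\qquad rt^2\le\rho^2\xi^2 .
\]
Hence $|\psi_j|\le K\rho^j\xi^2$ and $|\Psi-\psi_1-\psi_2|\le K\rho^3\xi^2$. In particular, $\|\Lambda'_{xx^T}\|_{L^1}\le K\rho$ and $\|\Lambda''_x\|_{L^1}\le K\rho^2$. For $\rho\le1$, Taylor's formula gives
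\[
|\Lambda_{xx^T}-1-\Lambda'_{xx^T}-\Lambda''_x|\le K\rho^3\xi^6e^{K\rho\xi^2}.
\]
The right-hand side has mean at most $K\rho^3$ when $\rho$ is below a small absolute constant. For larger $\rho$ we use $\|\Lambda_{xx^T}\|_{L^1}=1$ and the triangle inequality. Thus, for all $x$,
\begin{align}
\|\Lambda_{xx^T}-1-\Lambda'_{xx^T}\|_{L^1}&\le K\min(\rho,\rho^2),\label{r1}\\
\|\Lambda_{xx^T}-1-\Lambda'_{xx^T}-\Lambda''_x\|_{L^1}&\le K\min(\rho^2,\rho^3).\label{r2}
\end{align}
Since $\|\bar u\|\le\sqrt d$, we have $\E\rho(Y)^{q/2}\le(2\ell^2\sqrt{pd})^{q/2}$. For $q\le4$ the lemma now follows from \eqref{det} and \eqref{r1}. For $q>4$ it follows from \eqref{det} and \eqref{r2}, once we show that
\begin{equation}\label{cancel}
\|\E_Y\Lambda''_Y\|_{L^1}\le K\ell^4\sqrt p\,d.
\end{equation}
This is smaller by a factor $\sqrt p$ than what the triangle inequality gives.

\emph{Step 3: cancellation.} Consider the polynomial
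\[
P(r,s,t)=\tfrac18(s^3-3rs)-\tfrac12(s^2-r)t+\tfrac12st^2.
\]
Direct differentiation shows that $\partial_tP=-\psi_1$ and
\[
sP-r\,\partial_sP=\tfrac18(s^4-6rs^2+3r^2)-\tfrac12(s^3-3rs)t+\tfrac12(s^2-r)t^2=\tfrac12\psi_1^2+\psi_2.
\]
Therefore $\delta(xP)=sP-r\,\partial_sP-a\,\partial_tP=\Lambda''_x$. Averaging over $Y$ gives $\E_Y\Lambda''_Y=\delta(F)$, where
\[
F(w)=\E_Y\big[Y\,P(\|Y\|^2,Y^Tw,Y^Tu)\big].
\]
This field is a polynomial in $(w,T(w))$, and $DF=\E_Y[YY^T\partial_sP]+\E_Y[YY^T\partial_tP]\,J$.

Put $\alpha=\sqrt p+\|w\|$ and $\omega=\alpha+\|u\|$. As functions of $Y$, both $\sqrt r$ and $s$ have $L^4$ norm at most $\ell\alpha$, and $t$ has $L^4$ norm at most $\ell\omega$. Every monomial of $P$ has degree three in $(\sqrt r,s,t)$ and degree at most two in $t$. Testing against unit vectors and using H\"older's inequality, we obtain
\[
\|F\|\le K\ell^4\alpha\omega^2,\qquad \|DF\|_F\le\sqrt p\,\|DF\|\le K\ell^4\sqrt p\,\omega^2.
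\]
Now \eqref{size} and \eqref{stein} give $\E\,\delta(F)(Z)^2\le K\ell^8pd^2$, which proves \eqref{cancel}.
\end{proof}

\begin{proposition}\label{gram}
Under A($q$) with Gaussian noise,
\[
\TV(\hat u_n,u_n^*)\le K\Big(\frac{\sqrt p\,d}{n}+n\Big(\frac{\sqrt{pd}}{n}\Big)^{q/2}\Big).
\]
\end{proposition}
\begin{proof}
Take $h=h_n$. Then $u_n^*$ has law $\mu_{\Id}$, and on $\{C_n\succ0\}$ the conditional law of $\hat u_n$ given $X$ is $\mu_{C_n}$. We denote this conditional law by $\mu_{C_n}$ in the singular case too. Put
\[
A_k=\frac1n\sum_{i<k}X_iX_i^T+\frac{n-k}{n}\Id .
\]
Then the difference of the two laws telescopes:
\[
\E\mu_{C_n}-\mu_{\Id}=\sum_{k=1}^n\E\big[\mu_{A_k+X_kX_k^T/n}-\mu_{A_k+\Id/n}\big].
\]
We have $A_k\succeq c\Id$ except with probability $e^{-cn}$. This is clear for $k\le n/2$, and follows from Lemma \ref{eig} otherwise.

Condition on such an $A=A_k$, which is independent of $X_k$, and change variables by $u\mapsto A^{1/2}u$. The penalty becomes $h\circ A^{-1/2}$, which has a subgradient of norm at most $Kb$ at zero. The two measures become $\mu_{\Id+YY^T}$ and $\mu_{\Id+\Sigma}$ for this penalty, with $Y=A^{-1/2}X_k/\sqrt n$ and $\Sigma=A^{-1}/n=\E[YY^T\mid A]$. Apply Lemma \ref{one} with $\ell=K/\sqrt n$ and sum over $k$. The exceptional events contribute at most $ne^{-cn}\le K/n$.
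\end{proof}

\subsection{Replacing the noise}

Let $[t_1,t_2]$ be an interval as in Assumption B, and let $\psi$ be the probability density on it proportional to $(t-t_1)^{12}(t_2-t)^{12}$. For some $\pi\in(0,1)$, both the law of $\varepsilon_1$ and $\N(0,1)$ dominate $\pi\psi$. We write these laws as $\pi\psi+(1-\pi)\nu_1$ and $\pi\psi+(1-\pi)\nu_0$, respectively. The probability measures $\nu_0,\nu_1$ have the same first two moments. We use the common part $\psi$ for smoothing and exchange the rest.

\begin{lemma}\label{smooth}
Let $x_i\in\R^p$, $i\in S$, be finitely many vectors with $\sum_{i\in S}x_ix_i^T\succeq c\Id$. Let $U_i$ be i.i.d.\ with density $\psi$, and let $\phi$ be measurable with $|\phi|\le1$. Then $F(w)=\E\phi(w+\sum_{i\in S}x_iU_i)$ is $C^6$, and $\|\nabla^kF(w)\|_F\le K$ for all $w$ and $k\le6$.
\end{lemma}

\begin{lemma}\label{swap}
Let $F$ satisfy the conclusion of Lemma \ref{smooth}, and let $x_i$ be finitely many vectors. For $j=0,1$, let $V_i^j$ be i.i.d.\ with law $\nu_j$. With $m_3=|\E\varepsilon_1^3|$ and $m_4=m_5=1$,
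\[
\Big|\E F\Big(\sum_ix_iV_i^1\Big)-\E F\Big(\sum_ix_iV_i^0\Big)\Big|\le K\sum_i\|x_i\|^q+K\sum_{3\le k<q}m_k\Big\|\sum_ix_i^{\otimes k}\Big\|_F .
\]
\end{lemma}

\begin{proposition}\label{noise}
Assume A($q$) and B, and put $\eta_0=p/n^{1-2/q}$. The expected total variation distance between the conditional law of $W_n$ given $X$ and $\N(0,C_n)$ is at most $K\eta_0^{3/4}$. For $q=6$ it is at most $K(p^{3/2}/n+\kappa/\sqrt n)$.
\end{proposition}
\begin{proof}
We may assume $\eta_0\le1$. Put $x_i=X_i/\sqrt n$. Generate the two noise vectors from the above mixtures, using the same set $S$ of indices drawn from $\psi$. This set is independent of $X$. By Hoeffding's inequality and Lemma \ref{eig}, $\sum_{i\in S}x_ix_i^T\succeq c\Id$ except with probability $Ke^{-cn}$. On this event we condition on $(X,S)$, apply Lemma \ref{smooth} to the indices in $S$, and apply Lemma \ref{swap} to the others. The resulting bound does not depend on $\phi$, so it remains to average it over $X$ for fixed $S$.

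First, $\E\sum_i\|x_i\|^q\le L^q\eta_0^{q/2}$. Next let $3\le k<q$. Since $2k\ge q$, symmetrization and Jensen's inequality give
\[
\E\Big\|\sum_{i\notin S}(x_i^{\otimes k}-\E x_i^{\otimes k})\Big\|_F\le2\,\E\Big(\sum_i\|x_i\|^{2k}\Big)^{1/2}\le2\Big(\E\sum_i\|x_i\|^q\Big)^{k/q}\le K\eta_0^{3/2}.
\]
Finally,
\[
\|\E X_1^{\otimes k}\|_F^2=\E(X_1^TX_2)^k\le L^k\E\|X_1\|^k\le L^{2k}p^{k/2}.
\]
This gives $\kappa\le Kp^{3/4}$. It also shows that $m_kn\|\E x_1^{\otimes k}\|_F$, which equals $\kappa/\sqrt n$ for $k=3$, is at most $Kp/n$ for $k=4,5$. Both claims follow, because $p^{3/2}/n\le\eta_0^{3/2}$, with equality for $q=6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
On $\{C_n\succ0\}$ the estimator is a function of $(X,W_n)$, and the complement has probability at most $e^{-cn}$. So we may add the bounds of Propositions \ref{gram} and \ref{noise}. For $\eta\le1$ the former is at most $K(\eta^{3/2}+\eta^{q/2})\le K\eta^{3/4}$, which gives the first claim. For $q=6$ we have $n(\sqrt{pd}/n)^3\le(\sqrt p\,d/n)^2$, and we may assume $\sqrt p\,d\le n$. This gives \eqref{six}.
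\end{proof}

\section{Pattern convergence}

\subsection{Convergence in total variation}

To pass from \eqref{star} to \eqref{lim}, we replace $h_n$ by the directional derivative. Following \cite{HWBK}, let $I_{\beta^0}(u)=\argmax_{i\in I(\beta^0)}v_i^Tu$ denote the limiting pattern. Put
\[
\pi_n=\PP\big[I(\beta^0+\hat u/\sqrt n)\not\subset I(\beta^0)\big].
\]
This probability involves only the Gaussian problem. For the Lasso, it is the probability that a non-zero coefficient loses its sign.

\begin{corollary}\label{patterns}
Assume A($q$) and B. Let $f$ be of the form \eqref{pen}, and let the map $x\mapsto C^{-1/2}\nabla g(C^{-1/2}x)$ be $M$-Lipschitz. Let $\Delta_n$ be a bound from Theorem \ref{main}. Then each of
\begin{gather*}
\TV(\hat u_n,\hat u),\qquad \frac12\sum_{\pp\in\mathfrak P}\big|\PP[I(\hat u_n)=\pp]-\PP[I(\hat u)=\pp]\big|,\\
\frac12\sum_{\pp\in\mathfrak P}\big|\PP[I(\hat\beta_n)=\pp]-\PP[I_{\beta^0}(\hat u)=\pp]\big|
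\end{gather*}
is at most $\Delta_n+2M\sqrt{d/n}+\pi_n$.
\end{corollary}
\begin{proof}
Normalize $C=\Id$, $\sigma=1$, and assume $\ell=M/\sqrt n\le1/2$, the other case being trivial. Write $h_n=h+G$, where
\[
G(u)=\sqrt n\big(g(\beta^0+u/\sqrt n)-g(\beta^0)\big)-u^T\nabla g(\beta^0).
\]
Then $h$ is convex and $\partial h(0)=\partial f(\beta^0)$. Let $T$ be its proximal map. The field $F=\nabla G\circ T$ is $\ell$-Lipschitz and $\|F\|\le\ell\|T\|$. The map $H(w)=w+F(w)$ is a bi-Lipschitz bijection, and the optimality condition gives $u_n^*=T(H^{-1}(W))$.

By a change of variables and \eqref{stein}, the relative entropy of the law of $W$ with respect to that of $H^{-1}(W)$ is
\[
\E\big[\tfrac12\|F\|^2+\tr DF-\log\det(\Id+DF)\big]\le\tfrac12\ell^2d+\ell^2p.
\]
Here we used \eqref{size} and $|x-\log(1+x)|\le|x|^2$ for complex $|x|\le1/2$. Pinsker's inequality yields $\TV(u_n^*,T(W))\le\ell\sqrt d$.

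Finally, $h(u)\ge f'(\beta^0;u)$ for all $u$. If $I(\beta^0+u/\sqrt n)\subset I(\beta^0)$, then equality holds and $I(\beta^0+u/\sqrt n)=I_{\beta^0}(u)$. Outside an event of probability $\pi_n$, we therefore have both $T(W)=\hat u$ and $I(\beta^0+T(W)/\sqrt n)=I_{\beta^0}(\hat u)$. All three bounds follow.
\end{proof}

In particular, the formula for the probability of pattern recovery in \cite[Theorem 3.5]{HWBK} holds up to the same error.

\subsection{Discrete noise}

For individual patterns and $q\le4$, Assumption B can be dropped without narrowing the range of $p$. Here, and only here, we use a recent inequality of Zhilova \cite[Theorem 1.1]{Zhilova}. If $\xi_i$ are independent centered random vectors whose covariances sum to $\Id$, then every convex Borel set $\mathcal K$ satisfies
\begin{equation}\label{zh}
\Big|\PP\Big[\sum_i\xi_i\in\mathcal K\Big]-\PP[Z\in\mathcal K]\Big|\le17\Big(\sum_i\E\|\xi_i\|^4\Big)^{1/2}.
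\end{equation}

\begin{theorem}\label{discrete}
Assume only A($q$), with $q\le4$. Let $f$ be of the form \eqref{pen}, with $g$ a polynomial of degree at most two. For every $\pp\in\mathfrak P$ and every convex Borel set $\mathcal K$,
\[
\big|\PP[\hat\beta_n\in\mathcal K,\,I(\hat\beta_n)=\pp]-\PP[\beta_n^*\in\mathcal K,\,I(\beta_n^*)=\pp]\big|\le K\eta^{q/4}.
\]
\end{theorem}
\begin{proof}
We first show that the right-hand side of \eqref{zh} may be replaced by $K\sqrt Q$, where $Q=\sum_i\E\|\xi_i\|^q$. Assume $Q\le1/4$ and replace $\xi_i$ by $\xi_i\mathbf 1\{\|\xi_i\|\le1\}$. This changes the sum with probability at most $Q$. The new sum has a mean $m$ with $\|m\|\le Q$, and a covariance $\Sigma\preceq\Id$ with $\tr(\Id-\Sigma)\le2Q$. Hence $\Sigma\succeq\Id/2$ and $\TV(\N(m,\Sigma),\N(0,\Id))\le KQ$. The centered fourth moments sum to at most $16Q$, so \eqref{zh} applied to the standardized sum gives the claim.

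Now normalize $C=\Id$, $\sigma=1$, and assume that $\eta$ is small. By Lemma \ref{eig} we may condition on a design with $C_n\succeq c\Id$. As in \cite{HWBK}, the optimality condition expresses the event of interest as
\[
W_n\in\big\{\sqrt n\,C_n(\beta-\beta^0)+\nabla g(\beta):\beta\in\mathcal K\cap I^{-1}(\pp)\big\}+\operatorname{conv}\{v_i:i\in\pp\}.
\]
This set is convex, because $I^{-1}(\pp)$ is convex and $\nabla g$ is affine. Apply the first paragraph to $\xi_i=C_n^{-1/2}X_i\varepsilon_i/\sqrt n$. The average of $Q$ over these designs is at most $K\eta^{q/2}$. Thus passing to Gaussian noise costs at most $K\eta^{q/4}$, and Proposition \ref{gram} completes the proof.
\end{proof}

\subsection{The Lasso with more regressors than observations}

With the usual high-dimensional tuning, the sparsity takes over the role of $p$.

\begin{theorem}\label{sparse}
Let the eigenvalues of $C$ lie in $[1/L,L]$, let $\theta^TX_1$ have sub-Gaussian norm at most $L\|\theta\|$ for all $\theta$, and let $\varepsilon_1$ be sub-Gaussian and satisfy B. There is a constant $K_0$ with the following property. If $p\ge2$, $\beta^0$ has at most $s\ge1$ non-zero entries, and $f=\lambda\sigma\|\cdot\|_1$ with $\lambda\ge K_0\sqrt{\log p}$, then
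\[
\TV(\hat\beta_n,\beta_n^*)\le K\Big(\frac{\lambda^2s^{3/2}}{n}+\frac{s^{3/4}}{\sqrt n}+\frac1p\Big).
\]
\end{theorem}
\begin{proof}
We find a deterministic set of $O(s)$ coordinates that is likely to contain both supports, using the primal--dual witness method \cite{Wainwright}. Let $\sigma=1$, and denote the bracket by $\Delta$. We may assume that $\gamma=\lambda^2s^{3/2}/n$ is below a small constant. Call an event \emph{likely} if it fails with probability at most $K\Delta$. The concentration inequalities below can be found in \cite[Chapters 2, 4 and 5]{Ver}.

\emph{Step 1: the Gaussian problem.} As in \eqref{size}, $\|u_n^*\|\le K\|W-v\|$ for every $v\in\partial f(\beta^0)$. Off the support of $\beta^0$, choose $v_j$ to be the point of $[-\lambda,\lambda]$ nearest to $W_j$. For large $K_0$ this gives $\E\|u_n^*\|^2\le K\lambda^2s$. Hence the set
\[
S=\{1\}\cup\operatorname{supp}\beta^0\cup\{j:|\E(Cu_n^*)_j|>\lambda/5\}
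\]
has at most $Ks$ elements. Each $(Cu_n^*)_j$ is a $\sqrt L$-Lipschitz function of $C^{-1/2}W$. By Gaussian concentration and a union bound, it is likely that
\begin{equation}\label{screen}
\|W\|_\infty\le\lambda/5,\qquad\max_{j\notin S}|(Cu_n^*)_j|\le2\lambda/5.
\end{equation}
On this event the optimality condition forces $u_n^*$ to vanish outside $S$.

\emph{Step 2: the restricted estimator.} Let $\hat u^S$ be the rescaled error of the Lasso computed from the regressors in $S$, padded with zeros. For this problem $b^2\le L\lambda^2s$. By Step 1, its Gaussian counterpart is likely to equal $u_n^*$. So \eqref{six} gives $\TV(\hat u^S,u_n^*)\le K\Delta$. In particular, $\hat u^S$ is likely to satisfy the second inequality in \eqref{screen}. By Bernstein's inequality, $\|W_n\|_\infty\le\lambda/5$ is likely as well. We show below that it is likely that $(C_n)_{SS}\succ0$ and
\begin{equation}\label{last}
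\|(C_n-C)\hat u^S\|_\infty\le\lambda/5.
\end{equation}
On these events $|(W_n-C_n\hat u^S)_j|\le4\lambda/5$ for $j\notin S$, so $\hat u^S$ solves the full problem. All Lasso solutions have the same fitted values, so they all vanish outside $S$ and coincide. Thus $\hat u_n=\hat u^S$ is likely, which proves the theorem.

\emph{Step 3: proof of \eqref{last}.} Put $\epsilon=K\sqrt{(s+\log p)/n}$. By concentration of sample covariance matrices, it is likely that for every $j$ the principal submatrix of $C_n-C$ on $S\cup\{j\}$ has norm at most $\epsilon$. Then $A=(C_n)_{SS}\succeq\Id/(2L)$, and \eqref{last} is determined by $X$ and $(W_n)_S$. By Proposition \ref{noise} for the regressors in $S$, we may therefore assume that $(W_n)_S=A^{1/2}Z$, with $Z$ standard normal and independent of $X$.

Let $A_0=C_{SS}$ and $\tilde u=T_{A_0}(A_0^{1/2}Z)$, where the penalty is $h_n$ restricted to $S$. This vector is independent of $X$, and it is likely that $\|Z\|+\|\tilde u\|\le K\lambda\sqrt s$. We have
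\[
\hat u^S=T_A(A^{1/2}Z),\qquad\tilde u=T_A\big(A_0^{1/2}Z+(A-A_0)\tilde u\big).
\]
Since $T_A$ is $2L$-Lipschitz and $\|A^{1/2}-A_0^{1/2}\|\le K\epsilon$, it follows that $\|\hat u^S-\tilde u\|\le K\epsilon\lambda\sqrt s$. Therefore
\[
\|(C_n-C)(\hat u^S-\tilde u)\|_\infty\le K\epsilon^2\lambda\sqrt s\le K\lambda\gamma.
\]
By Bernstein's inequality, applied conditionally on $\tilde u$, it is also likely that
\[
\|(C_n-C)\tilde u\|_\infty\le K\|\tilde u\|\sqrt{(\log p)/n}\le K\lambda\sqrt\gamma .
\]
As $\gamma$ is small, \eqref{last} follows.
\end{proof}

\section{Examples}

\subsection{Standard regularizers}

\begin{example}
Assume A(6) and B, let $\sigma$ be fixed, and let the eigenvalues of $C$ be bounded away from zero. We have $b^2=O(p)$ for the Lasso and the Fused Lasso with bounded weights, and for the Elastic Net with bounded weights and coefficients. The same holds for SLOPE with $\sum_j\lambda_j^2=O(p)$, which includes the Benjamini--Hochberg sequence. In all these cases $\TV(\hat\beta_n,\beta^*_n)\to0$ for $p=o(n^{2/3})$, however small the non-zero coefficients are.

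Let $\theta_n$ be the smallest non-zero value among the numbers $|\beta_i^0|$ and $|\beta_i^0\pm\beta_j^0|$. For these penalties, $\|\beta-\beta^0\|_\infty<\theta_n/2$ implies $I(\beta)\subset I(\beta^0)$. By \eqref{size} and Markov's inequality, $\pi_n=O(p/(n\theta_n^2))$. So the bound in Corollary \ref{patterns} vanishes if, in addition, $\theta_n\gg\sqrt{p/n}$.
\end{example}

\begin{example}
Fix $p$, and replace $\sqrt n f$ in \eqref{est} by $n^\gamma f_0$ for a fixed convex $f_0$. Then $b^2=O(n^{2\gamma-1})$, and \eqref{six} is $O(n^{2\gamma-2}+n^{-1/2})$. Thus \eqref{star} describes the estimator for every scaling $\gamma<1$, whereas \eqref{old} concerns $\gamma=1/2$.
\end{example}

\subsection{Failure of pattern convergence}

\begin{proposition}\label{sharp}
Let $C=\Id$ and let the noise be standard normal. In (i)--(iii), let the design be Gaussian.
\begin{enumerate}
\item[(i)] Let $p\to\infty$, and let $b_n\ge0$ satisfy $p+b_n^2=o(n)$. For $\beta^0=0$ there are penalties \eqref{pen} with $g=0$ and $b\le b_n$ such that, for large $n$,
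\[
\big|\PP[I(\hat\beta_n)=I(\beta^0)]-\PP[I(\beta_n^*)=I(\beta^0)]\big|\ge c\min\Big(1,\frac{\sqrt p\,(p+b_n^2)}{n}\Big).
\]
\item[(ii)] Let $n^{2/3}\ll p\ll n$, and let $f=\lambda\|\cdot\|_1$ with a fixed positive $\lambda\ne1$. There are signals for which $\TV(I(\hat\beta_n),I(\beta_n^*))\to1$.
\item[(iii)] In Theorem \ref{sparse}, let $p\ge s\to\infty$ and $\lambda^2s=o(n)$. There are $s$-sparse signals for which $\TV(\hat\beta_n,\beta_n^*)\to0$ only if $\lambda^2s^{3/2}=o(n)$.
\item[(iv)] Let $2<q<6$ and $n^{1-2/q}\log n\ll p\le n$. For $\beta^0=0$ there are designs satisfying A($q$) with an absolute constant $L$, and penalties \eqref{pen} with $g=0$, such that
\[
\PP[I(\beta_n^*)=I(\beta^0)]\to1,\qquad\limsup_n\PP[I(\hat\beta_n)=I(\beta^0)]\le1/e.
\]
\end{enumerate}
\end{proposition}

In (i) and (iv) we have $u_n^*=\hat u$, so these are counterexamples to the growing-dimension form of \eqref{old} itself. Part (i) also shows that the first term of \eqref{six} has the right order in $n$, $p$ and $b$.

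\section{Discussion}

For penalties with $b^2=O(p)$, the Gaussian problem describes the entire law of the estimator and of its pattern up to dimension $n^{\min(2/3,\,1-2/q)}$. This exponent cannot be raised, even if all moments are finite. Within this range, one may simulate \eqref{star} to approximate the distribution of any function of the selected model, such as the number of clusters or the false discovery proportion.

Some questions remain open. For $q<6$, a logarithm separates Theorem \ref{main} from Proposition \ref{sharp}(iv). For discrete noise we reach only $p=o(\sqrt n)$, even with six moments. We have not proved that the skewness term in \eqref{six} is attained. Finally, Lemma \ref{density} relies on the quadratic loss, so the losses of \cite{HWB} would need a further idea.

\appendix
\section{Appendix}

\subsection{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{eig}]
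For a unit vector $\theta$, H\"older's inequality gives
\[
1=\E(\theta^TX_1)^2\le\tfrac14+L^2\,\PP[|\theta^TX_1|\ge1/2]^{1-2/q}.
\]
So this probability is at least a constant $2c_1>0$. The sets $\{x:|\theta^Tx|\ge1/2\}$ are unions of two half-spaces and form a class of VC dimension at most $Kp$. By \cite[Section 8.3]{Ver}, the largest deviation of their empirical frequencies from their probabilities has mean at most $K\sqrt{p/m}\le c_1/2$. By the bounded differences inequality, it exceeds $c_1$ with probability at most $e^{-c_1^2m/2}$. Outside this event, $\sum_{i\le m}(\theta^TX_i)^2\ge c_1m/4$ for all unit $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Let $M$ be the matrix with columns $x_i$, and put $R=M^T(MM^T)^{-1}$. Then $MR=\Id$ and $\|R\|\le K$. With $\Psi(a)=\prod_{i\in S}\psi(a_i)$, we have
\[
F(w)=\int\phi(Ma)\Psi(a-Rw)\,da,
\]
which may be differentiated six times under the integral. For a tensor $\mathcal T$ of order $k\le6$, put $\mathcal T'=R^{\otimes k}\mathcal T$. Then
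\[
|\langle\mathcal T,\nabla^kF(w)\rangle|\le\E\Big|\sum_{\mathbf j\in S^k}\mathcal T'_{\mathbf j}H_{\mathbf j}\Big|,\qquad H_{\mathbf j}=\frac{\partial_{j_1}\cdots\partial_{j_k}\Psi}{\Psi}(U).
\]
Each $H_{\mathbf j}$ is a product of independent factors $(\psi^{(l)}/\psi)(U_i)$ with $1\le l\le6$, one for each distinct index in $\mathbf j$. These factors are centered. They have finite variance, since $(\psi^{(l)})^2/\psi$ is bounded. Hence $\E H_{\mathbf j}^2\le K$, and $\E H_{\mathbf j}H_{\mathbf j'}=0$ unless $\mathbf j$ and $\mathbf j'$ contain the same set of indices. For each $\mathbf j$ there are at most $k^k$ such $\mathbf j'$. The sum therefore has second moment at most $K\|\mathcal T'\|_F^2\le K\|\mathcal T\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{swap}]
For $t\in[0,1]$, let $V_i^t$ be i.i.d.\ with law $\nu_t=t\nu_1+(1-t)\nu_0$. Put $S_t=\sum_ix_iV_i^t$ and $F_i(a)=\E F(ax_i+\sum_{j\ne i}x_jV_j^t)$. Then
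\begin{equation}\label{path}
\frac{d}{dt}\E F(S_t)=\sum_i\int F_i\,d(\nu_1-\nu_0).
\end{equation}
Let $m$ be the largest integer strictly below $q$. There are unique numbers $c_k(t)$ such that
\begin{equation}\label{poly}
\int\phi\,d(\nu_1-\nu_0)=\sum_{k=0}^mc_k(t)\int\phi^{(k)}\,d\nu_t
\end{equation}
for all polynomials $\phi$ of degree at most $m$. Indeed, testing on monomials gives a triangular system with diagonal entries $k!$. This system shows that $|c_k(t)|\le K$, that $c_0=c_1=c_2=0$, and that $c_3=\E\varepsilon_1^3/(6(1-\pi))$ when $m\ge3$.

The derivative bounds on $F$ give
\[
|F_i^{(m)}(a)-F_i^{(m)}(0)|\le K\|x_i\|^m\min(1,\|x_i\||a|)\le K\|x_i\|^q|a|^{q-m}.
\]
So $F_i$ minus its Taylor polynomial of degree $m$ at zero has $k$-th derivative at most $K\|x_i\|^q|a|^{q-k}$ in absolute value, for $k\le m$. Consequently, \eqref{poly} holds for $\phi=F_i$ up to an error $K\|x_i\|^q$. Since $\int F_i^{(k)}d\nu_t=\langle x_i^{\otimes k},\E\nabla^kF(S_t)\rangle$, the right-hand side of \eqref{path} equals
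\[
\sum_{3\le k\le m}c_k(t)\Big\langle\sum_ix_i^{\otimes k},\E\nabla^kF(S_t)\Big\rangle
\]
up to an error $K\sum_i\|x_i\|^q$. Apply the Cauchy--Schwarz inequality and integrate over $t$.
\end{proof}

\subsection{Proof of Proposition \ref{sharp}}

We start with a reduction for Gaussian designs. Split the coordinates into blocks $S$ and $N$, of sizes $s$ and $k$. Let $\beta_N^0=0$ and $f(\beta)=v^T\beta_S+h(\beta_N)$, where $h$ is a norm. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $X_S$. Minimizing over $u_S$ shows that the block $N$ of $\hat u_n$ minimizes
\begin{equation}\label{profile}
\tfrac12\|\Pi(\varepsilon-X_Nu/\sqrt n)\|^2-\zeta^Tu+h(u),\qquad\zeta=X_N^TX_S(X_S^TX_S)^{-1}v.
\end{equation}
Given $X_S$, the pair $(\Pi X_N,\Pi\varepsilon)$ is a Gaussian regression sample of size $n-s$. It is conditionally independent of $\zeta\sim\N(0,\tau\Id)$, where $\tau=v^T(X_S^TX_S)^{-1}v$ has the law of $\|v\|^2/\chi^2_{n-s+1}$.

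\medskip\noindent\emph{Part (i).}
If $b_n^2\le p$, take $s=\lfloor p/2\rfloor$ and $v=0$. Otherwise take $s=1$ and $v=b_n$. By \eqref{profile}, the block $N$ of $\hat\beta_n$ vanishes with probability $\PP[\sqrt R\,Z\in\partial h(0)]$, where $R=\|\Pi\varepsilon\|^2/n+\tau$ is independent of $Z\sim\N(0,\Id_k)$. For $\beta_n^*$ the same formula holds with $R=1$. In both cases $k\asymp p$ and
\[
\operatorname{Var}R=O(1/n),\qquad D:=\sqrt k\,|\E R-1|\asymp\sqrt p\,(p+b_n^2)/n.
\]
First let $h=\sqrt k\|\cdot\|$. The two probabilities are then $\E G(R)$ and $G(1)$, where $G(r)=\PP[r\chi_k^2\le k]$. With $a=k/2$, we have $-G'(r)=a^ar^{-a-1}e^{-a/r}/\Gamma(a)$. Stirling's formula gives $|G'(1)|\ge c\sqrt k$ and $\sup|G''|\le Kk$. Hence
\[
|\E G(R)-G(1)|\ge cD-K(D^2+k/n).
\]
Since $k/n=o(D)$, this proves the bound when $D$ is below a small constant $c_0$. When $D\ge c_0$, we have $R\to1$ in probability and $\sqrt k(R-\E R)=o_P(1)$. The central limit theorem for $\chi_k^2$ then bounds the difference from below by $\Phi(c_0/\sqrt2)-1/2-o(1)$.

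Finally, for each $n$ replace the ball $\partial h(0)$ by a symmetric polytope so close to it that both probabilities change by less than $n^{-2}$. Then $f$ has the form \eqref{pen} with $g=0$ and $b=\|v\|$, and $I(\beta)=I(0)$ exactly when $\beta_N=0$.

\medskip\noindent\emph{Part (ii).}
Take $k=\lfloor n^{4/3}/p\rfloor$ and $s=p-k$, so that $k=o(n^{2/3})$ and $\sqrt k\,p/n\to\infty$. Let $v=\lambda\mathbf 1$, $h=\lambda\|\cdot\|_1$ and $\beta_S^0=t\mathbf 1$. For the penalty $v^T\beta_S+h(\beta_N)$, the estimation error does not depend on $t$. Choose $t=t_n$ so large that the estimate is positive on $S$ with probability tending to one. On that event it coincides with the Lasso.

Apply \eqref{six} to \eqref{profile}, conditionally on $(X_S,\zeta)$. There are $k$ regressors and $n-s$ observations, and $b^2\le2\|\zeta\|^2=o_P(k)$. Up to $o(1)$ in total variation, the selected subset of $N$ is therefore $\{j:|\sqrt{1-s/n}\,Z_j+\zeta_j|>\lambda\}$. Given $X_S$, the variables inside the absolute values are i.i.d.\ centered normal, with variance
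\[
1-s/n+\tau=1+(\lambda^2-1+o_P(1))\,p/n.
\]
So the size of this set is conditionally binomial, and its mean differs from $2k\Phi(-\lambda)$ by an amount of order $kp/n\gg\sqrt k$. For $\beta_n^*$, the size is binomial with mean $2k\Phi(-\lambda)$. Chebyshev's inequality separates the two laws.

\medskip\noindent\emph{Part (iii).}
Give $\beta^0$ exactly $s$ positive entries, so large that $\beta_n^*$ has the correct signs with probability tending to one. Suppose that $\TV(\hat\beta_n,\beta_n^*)\to0$. Then $\hat\beta_n$ also has the correct signs with probability tending to one. On that event, the active block of $\hat u_n$ equals the solution $u$ of the $s$-dimensional problem with the linear penalty $v=\lambda\mathbf 1$. Hence the law of $u$ approaches $\N(-v,\Id)$ in total variation.

Rotate so that $v=be_1$, where $b^2=\lambda^2s$, and let $N$ consist of the other $k=s-1$ active coordinates. Then $u_1^2=b^2(1+o_P(1))$. The coordinate $u_1$ depends only on the components of $Xe_1$ and $\varepsilon$ orthogonal to the columns of $X_N$, and
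\[
u_N=(X_N^TX_N)^{-1}X_N^T(\sqrt n\,\varepsilon-u_1Xe_1).
\]
Given $X_N$ and $u_1$, this vector is $\N(0,(n+u_1^2)(X_N^TX_N)^{-1})$. We can thus write $\|u_N\|^2=(n+u_1^2)\chi_k^2/\chi^2_{n-k+1}$, and
\[
\frac{\|u_N\|^2-k}{\sqrt{2k}}\ge\frac{\chi_k^2-k}{\sqrt{2k}}+(1+o_P(1))\frac{\sqrt k\,b^2}{\sqrt2\,n}-o_P(1).
\]
The left-hand side and the first term on the right are both asymptotically standard normal. This forces $\sqrt k\,b^2/n\to0$.

\medskip\noindent\emph{Part (iv).}
Let $\xi\in\{-1,1\}^p$ have uniform, $6$-wise independent coordinates and a support $\mathcal Z$ of size at most $(2p)^6$. The standard construction evaluates a random polynomial of degree at most five at $p$ points of a field with $2^j\in[p,2p)$ elements, and keeps one bit of each value. Independently, let $R=a\,n^{1/q}$ with probability $1/n$ and $R=a$ otherwise, where $a^2\in[1/2,1]$ is chosen so that $\E R^2=1$. Let $X_i=R_i\xi_i$ be i.i.d.\ copies of $R\xi$. Then $C=\Id$, and A($q$) holds because $\E R^q\le2$ and $\E(\theta^T\xi)^6\le15\|\theta\|^6$.

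Let $f$ be the support function of the polytope
\[
\mathcal D=\{w:|x^Tw|\le\lambda\sqrt p\ \text{ for all }x\in\mathcal Z\},\qquad\lambda^2=14\log(2p).
\]
Then $I(\beta)=I(0)$ only for $\beta=0$. A union bound gives $\PP[\beta_n^*=0]=\PP[W\in\mathcal D]\to1$.

On the other hand, with probability at least $1-1/e$ some $R_i$ takes the large value. Given such a design, $\xi_i^TW_n/\sqrt p$ is centered normal with variance at least $a^2p\,n^{2/q-1}\gg\lambda^2$. The conditional probability that $W_n\in\mathcal D$, which is the condition for zero to be a minimizer, therefore tends to zero. \qed

\end{document}
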